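\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tp}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\Sb}{\boldsymbol{\Sigma}}
\newcommand{\Sh}{\hat{\mathbf S}}
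\newcommand{\Th}{\hat{\mathbf T}}
\newcommand{\Mb}{\mathbf M}

\begin{document}

\title{Exact Sample Thresholds for the Maximum Entropy Covariance Extension of Reciprocal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood identification of a zero-mean, $m$-dimensional stationary reciprocal process of order $n$ and period $N>2n$ amounts to a band extension problem for block-circulant matrices. Carli, Ferrante, Pavon and Picci solved this problem by maximum entropy, provided that it is feasible, and proved feasibility when $N$ exceeds a bound depending on the covariance data. In identification, however, the period is fixed before the data are collected. In this paper the covariances are the sample covariances of $T$ realizations of one period, and we determine, for all $m,n,N,T$, whether the problem is feasible never, almost surely, or with a probability strictly between zero and one. The data are assumed to have an everywhere positive density. The answer is given by two explicit thresholds on $T$. In particular, for $N>(n+1)^2$ the maximum entropy extension exists almost surely if $NT\ge m(n+1)$, and never otherwise. For $n\geq2$ the bound on $N$ cannot be lowered, and for shorter periods almost sure existence may require nearly twice as many realizations as positivity of the sample Toeplitz matrix. The proof rests on a dimension bound for palindromic matrix polynomials with prescribed ranks.
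\end{abstract}

\section{Introduction}

{\em Reciprocal processes} are the one-dimensional Markov random fields: what happens inside an interval is conditionally independent of what happens outside, once the values at the boundary are known \cite{LFK}. On the discrete circle $\Z_N$, the full rank stationary reciprocal processes of order $n$ are those whose covariance matrix has a block-circulant inverse of bandwidth $n$. Carli, Ferrante, Pavon and Picci \cite{CFPP} reduced the identification of these models to a {\em block-circulant band extension problem}. Their main result is that, whenever the first $n+1$ covariance lags have a positive definite block-circulant extension, the extension of maximum entropy exists, is unique and has a banded inverse \cite[Theorems 6.1 and 7.1]{CFPP}. For sample covariances, this inverse is the maximum likelihood estimate \cite[Theorem 4.1]{CFPP}.

All of this depends on feasibility, which on the circle does not follow from positivity of the Toeplitz matrix of the data. It is shown in \cite[Theorem 5.1]{CFPP} that a given positive definite block-Toeplitz matrix can be extended if $N$ is large enough. Bounds on $N$ for scalar data are found in \cite{DMS,ND}, and the scalar case with $n=1$ is settled in \cite[Proposition 3.1]{CFPP13}. The theory has since been carried over to other patterns of known entries \cite{CG} and to rational extensions \cite{LP}, again under a feasibility assumption. The bounds on $N$ necessarily depend on the covariances, and they do not tell us whether an identification experiment will succeed. There $N$ is the length of the record and cannot be increased, and the covariances are computed from $T$ records of that length. Two facts are immediate: $NT\ge m(n+1)$ is necessary, and $T\ge m$ is almost surely sufficient. These bounds differ by a factor of about $N/(n+1)$.

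For Dempster's covariance selection models \cite{Dempster}, the corresponding question is that of the {\em maximum likelihood threshold} \cite{Buhl,Uhler,GS,BS,BDGNST}. Reciprocal models belong to the class of coloured graphical models \cite{HL}. For this class the recent paper \cite{HKS} gives general criteria and algorithms, and computes thresholds of small graphs. To our knowledge, the thresholds of the multivariate reciprocal models have not been determined.

In this paper we remove the feasibility hypothesis from the theorem of \cite{CFPP} for sample covariances, exactly as far as it can be removed. In Section \ref{sec:main} we give two explicit integers $T_w\le T_s$. With fewer than $T_w$ realizations the extension never exists. With at least $T_s$ it exists for all data outside a proper algebraic set. In between, existence and nonexistence both occur on open sets of data. The two thresholds coincide for every $m$ when $N>(n+1)^2$. Section \ref{sec:pal} contains the dimension bound for matrix polynomials on which the proof is based. Sections \ref{sec:as} and \ref{sec:inter} deal with almost sure feasibility and with the intermediate range. Finally, in Section \ref{sec:rec} we relate the result to the general theory of covariance selection.

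Some of the ideas have precedents. Counting parameters according to the rank of a general morphism is Schofield's method for quiver representations \cite{Schofield}. Sets of matrix polynomials of bounded rank, without conditions at prescribed points, are studied in \cite{DD,DDD}. The passage from one positive semidefinite certificate to an open set of them follows the strategy of Connelly, Gortler and Theran in rigidity theory \cite{CGT}, which was applied to likelihood thresholds in \cite{BDGNST}.

\section{Identification and band extension on the discrete circle}\label{sec:main}

Throughout, $m,n,T\ge1$ and $N>2n$. We write $\theta_k=2\pi k/N$ and $\zeta_k={\rm e}^{{\rm i}\theta_k}$. We set $\nu_k=1$ if $2k=0$ in $\Z_N$ and $\nu_k=0$ otherwise. Thus $\nu:=\sum_k\nu_k$ equals $1$ for $N$ odd and $2$ for $N$ even. Sums over $k$ run over $\Z_N$.

The {\em data} are $T$ sequences $y^{(1)},\dots,y^{(T)}:\Z_N\to\R^m$, which together form a point of $\R^{mNT}$. Their sample covariances are
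\begin{equation}\label{sample}
\hat\Sigma_j=\frac1{NT}\sum_{l=1}^T\sum_{t\in\Z_N}y^{(l)}(t+j)\,y^{(l)}(t)\tp,\qquad j\in\Z_N .
\end{equation}
Let $\Sh$ be the $mN\times mN$ block-circulant matrix with blocks $\hat\Sigma_{t-t'}$, and let $\Th_n$ be its leading principal submatrix with $n+1$ block rows. For independent zero-mean Gaussian realizations with block-circulant inverse covariance $\Mb$, the log-likelihood is, up to constants,
$$
\ell(\Mb)=\log\det\Mb-\tr(\Mb\Sh).
$$
It is to be maximized over the positive definite block-circulant matrices of bandwidth $n$. The associated maximum entropy problem (MEP) of \cite{CFPP} is the following.

\begin{problem}\label{MEP}
Maximize $\log\det\Sb$ over the real symmetric, positive definite, block-circulant matrices $\Sb$ of order $mN$ whose blocks of lags $0,\dots,n$ are $\hat\Sigma_0,\dots,\hat\Sigma_n$.
\end{problem}

\subsection*{Notation}

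A real symmetric block-circulant matrix with blocks $C_{t-t'}$ will be identified with the family of its Fourier blocks $H_k=\sum_jC_j\zeta_k^{-j}$. These families form the real vector space
$$
\cH=\{(H_k)_{k\in\Z_N}\mid H_k=H_k^*,\ H_{-k}=\overline{H_k}\},\qquad \langle H,H'\rangle=\sum_k\tr(H_kH'_k).
$$
This is the trace inner product of the block-circulant matrices, and such a matrix is positive (semi)definite if and only if all its Fourier blocks are. Let $\cL\subset\cH$ be the subspace of matrices of bandwidth $n$. Then $\cL^\perp$ consists of those with $C_j=0$ for $|j|\le n$, and the constraint in (MEP) reads $\Sb-\Sh\in\cL^\perp$.

Let $X_k$ be the $m\times T$ matrix with columns $\sum_t y^{(l)}(t)\zeta_k^{-t}$, and let $Y_k\subset\C^m$ be its range. The Fourier blocks of $\Sh$ are $X_kX_k^*/(NT)$. We call $Q\in\cL$ an {\em obstruction} for $Y=(Y_k)$ if
$$
Q\ne0,\qquad Q\ge0,\qquad Q_kY_k=0\quad\text{for all }k .
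$$
The next proposition combines the theorem of \cite{CFPP} with a standard duality criterion, for which see e.g.\ \cite{BS,HKS}. We include the short proof.

\begin{proposition}\label{prop:crit}
{\em Problem (MEP) is feasible if and only if there is no obstruction for $Y$. In that case it has a unique solution $\Sb^o$, and $(\Sb^o)^{-1}$ belongs to $\cL$ and is the unique maximum likelihood estimate. Otherwise the likelihood is unbounded.}
\end{proposition}
\begin{IEEEproof}
A positive semidefinite $Q$ satisfies $\langle Q,\Sh\rangle=0$ if and only if $Q_kY_k=0$ for all $k$. If $Q$ is an obstruction, then $\ell(I+\lambda Q)\to\infty$ as $\lambda\to\infty$. Moreover no $\Sb$ is feasible, for otherwise $0=\langle Q,\Sh\rangle=\langle Q,\Sb\rangle>0$.

If there is no obstruction, compactness gives $\eta>0$ with $\langle Q,\Sh\rangle\ge\eta\tr Q$ for all positive semidefinite $Q\in\cL$. The strictly concave function $\ell$ then has compact superlevel sets, and hence a unique maximum point $\Mb$. At this point $\Mb^{-1}-\Sh\in\cL^\perp$, so $\Mb^{-1}$ is feasible. Every feasible $\Sb$ satisfies $\tr(\Mb\Sb)=mN$. By the inequality of arithmetic and geometric means, $\det(\Mb\Sb)\le1$, with equality only for $\Sb=\Mb^{-1}$.
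\end{IEEEproof}

\subsection*{The two thresholds}

Let $T_q$ be the least integer $T\in\{1,\dots,m\}$ such that
\begin{equation}\label{quad}
N(2mT-T^2)+\nu T\ \ge\ (2n+1)m^2+m .
\end{equation}
The left-hand side increases on $[0,m]$, and the inequality holds at $T=m$. Define
$$
T_w=\begin{cases}\lceil m(n+1)/N\rceil, & N\ge2n+2,\\ m,&N=2n+1,\end{cases}
\qquad\qquad T_s=\max\{T_w,T_q\}.
$$
Our main result is the following.

\begin{theorem}\label{thm:main}
{\em Let $m,n,T\ge1$ and $N>2n$, and consider (MEP) with the sample covariances \eqref{sample}.
\begin{enumerate}
\item If $T<T_w$, the problem is infeasible for all data.
\item If $T\ge T_s$, the problem is feasible for all data outside a proper algebraic subset of $\R^{mNT}$. For such data the maximum entropy extension exists and is unique, and its inverse is banded of bandwidth $n$ and is the maximum likelihood estimate.
\item If $T_w\le T<T_s$, the data for which the problem is feasible, and those for which it is infeasible, both contain nonempty open sets.
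\end{enumerate}}
\end{theorem}

Hence, if the data have an everywhere positive density, the probability that the extension exists is zero in the first case, one in the second, and strictly between zero and one in the third. This covers independent realizations of any full rank Gaussian process, reciprocal or not. The proof is completed at the end of Section \ref{sec:inter}. It will be convenient to put
\begin{equation}\label{abs}
s=m-T,\qquad b=m-2T,\qquad a=m(n+1)-NT,
\end{equation}
and to define the integer $\chi$ by
\begin{equation}\label{chi}
2\chi=(2n+1)m^2+m-N(2mT-T^2)-\nu T=m(2a+1-m)+NT^2-\nu T .
\end{equation}
For $T\le m$, the condition $T\ge T_q$ means $\chi\le0$. For $N\ge2n+2$, the condition $T\ge T_w$ means $a\le0$.

A first consequence is a counterpart of \cite[Theorem 5.1]{CFPP} for sample covariances, in which the bound on the period depends on the order alone.

\begin{corollary}\label{cor:period}
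{\em If $N>(n+1)^2$, then $T_s=T_w=\lceil m(n+1)/N\rceil$. Thus, for all $m$ and $T$ and almost all data, (MEP) is feasible if and only if $\Th_n>0$. If instead $n\ge2$ and $2n+2\le N\le(n+1)^2$, then for $m=N$ and $T=n+1$ one has $\Th_n>0$ for almost all data, while (MEP) is infeasible on a nonempty open set.}
\end{corollary}
\begin{IEEEproof}
Put $\alpha=-a$ and $x=T(n+1)-m$. Substituting $NT=m(n+1)+\alpha$ in \eqref{chi} gives
$$
2\chi=m(x+1)-\alpha(2m-T)-\nu T .
$$
Let $N>(n+1)^2$ and $T=T_w\le m$. Then $\alpha\ge0$ and $(n+1)x<\alpha$, so the integer $x$ satisfies $x+1\le\alpha$. Therefore $2\chi\le-\alpha(m-T)-\nu T<0$, and $T_s=T_w$. Feasibility implies $\Th_n>0$. Also $\Th_n$ is singular for $T<T_w$, being proportional to the Gram matrix of $m(n+1)$ vectors in $\R^{NT}$. This proves the first part.

In the second case $\alpha=0$, $T=T_w$, and $2\chi=N\big((n+1)^2-N\big)+\big(N-\nu(n+1)\big)$. Both terms are nonnegative, and for $n\ge2$ they do not vanish together. So the third case of Theorem \ref{thm:main} applies. The polynomial $\det\Th_n$ is nonzero on feasible data, and hence almost everywhere.
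\end{IEEEproof}

\begin{remark}
As $m\to\infty$ with $n$ and $N\ge2n+2$ fixed,
$$
\frac{T_w}m\to\frac{n+1}N,\qquad \frac{T_s}m\to\max\left\{\frac{n+1}N,\ 1-\sqrt{1-\frac{2n+1}N}\right\}.
$$
For $N=2n+2$ the limits are $1/2$ and $1-(2n+2)^{-1/2}$, and their ratio approaches $2$ for large $n$. As a numerical instance, $m=100$, $n=10$, $N=24$ give $T_w=46$ and $T_s=65$.
\end{remark}

\begin{example}
Let $m=n=2$, $N=6$ and $T=1$, so that $T_w=1$ and $T_s=2$. Here $\cL$ is defined by $\sum_k(-1)^kQ_k=0$. Suppose that all $X_k\neq0$, let $u_k$ be a unit vector orthogonal to $X_k$, and put $A_k={\rm Re}\,(u_ku_k^*)$. An obstruction has $Q_k=\lambda_ku_ku_k^*$, where the $\lambda_k=\lambda_{-k}\ge0$ are not all zero and
$$
\lambda_0A_0+2\lambda_2A_2=\lambda_3A_3+2\lambda_1A_1 .
$$
The real positive semidefinite $2\times2$ matrices of trace one form a disc. The points $A_0,A_3$ can lie anywhere on its boundary, and $A_1,A_2$ anywhere in the disc. The problem is infeasible exactly when the segments $[A_0,A_2]$ and $[A_3,A_1]$ meet. Both outcomes occur on open sets.
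\end{example}

\section{Palindromic matrix polynomials with prescribed ranks}\label{sec:pal}

Dimensions of sets are real dimensions in the semialgebraic sense. We use three standard facts \cite{BCR}. A semialgebraic set is a finite union of smooth semialgebraic manifolds. If all nonempty fibres of a semialgebraic map have dimension $j$, then the dimension of the domain is that of the image plus $j$. A semialgebraic subset of a real vector space that is not of full dimension lies in a proper algebraic subset.

For $d\ge0$, let $\cP_d$ be the space of real $m\times m$ matrix polynomials of degree at most $d$ which are fixed by the involution
$$
(\tau P)(z)=z^dP(1/z)\tp .
$$
Both $\cL$ and $\cL^\perp$ are spaces of this kind. Indeed, the definition of the Fourier blocks gives linear isomorphisms
\begin{equation}\label{iso}
\cP_{2n}\to\cL,\quad P\mapsto\big(\zeta_k^{-n}P(\zeta_k)\big)_k,\qquad\quad
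\cP_{N-2n-2}\to\cL^\perp,\quad P\mapsto\big(\zeta_k^{n+1}P(\zeta_k)\big)_k,
\end{equation}
the second for $N\ge2n+2$. Given $1\le r\le m$ and integers $0\le c_k\le r$, let $\cS_d(r,c)$ be the set of $P\in\cP_d$ which have rank $r$ over $\C(z)$ and satisfy $\rank P(\zeta_k)=r-c_k$ for all $k$. These semialgebraic sets partition $\cP_d\setminus\{0\}$.

\begin{theorem}\label{thm:dim}
{\em Assume that $d$ is even if $N$ is even. Put $\varepsilon=1$ for $d$ even and $\varepsilon=0$ for $d$ odd. If $\cS_d(r,c)$ is nonempty, then}
\begin{equation}\label{dimbound}
2\dim\cS_d(r,c)\le r\big(m(d+2)-r+\varepsilon\big)-\sum_kc_k\,(m-r+c_k+\nu_k).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We bound the tangent space at a suitable point. It is convenient to use sheaves on the complex projective line, and to regard $P\in\cS_d(r,c)$ as a map $\cO^m\to\cO(d)^m$. The facts needed about cohomology are that $H^1(\cO)=0$, that $H^1$ of a torsion sheaf vanishes, and that $H^2$ of every coherent sheaf vanishes \cite[Chap.~III]{Hartshorne}.

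{\em Step 1: the structure of $P$.} Let $\cK$ and $\cK'$ be the kernels of $P$ and $P\tp$. They are subbundles of $\cO^m$ of rank $m-r$. Choose a minimal polynomial basis $K=[x_1,\dots,x_{m-r}]$ of $\cK$ \cite{Forney}, with column degrees $\kappa_i$. It identifies $\cK$ with $\bigoplus_i\cO(-\kappa_i)$. Since $\tau P=P$, the vectors $z^{\kappa_i}x_i(1/z)$ form a minimal basis of $\cK'$. Put $\kappa=\sum_i\kappa_i$.

At each point of the projective line, in a local coordinate $\xi$, there is a Smith form
\begin{equation}\label{smith}
P=E\,{\rm diag}(\xi^{e_1},\dots,\xi^{e_r},0,\dots,0)\,E',
\end{equation}
with $E,E'$ invertible over the local ring. At $\zeta_k$ exactly $c_k$ of the exponents are positive. Let $\delta$ be the sum of all exponents at all points. The map $P$ embeds $\cO^m/\cK$, of degree $\kappa$, into the twist by $\cO(d)$ of the annihilator of $\cK'$, which has degree $rd-\kappa$. The cokernel has length $\delta$. Hence
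\begin{equation}\label{indexsum}
2\kappa+\delta=rd,\qquad \delta\ge\sum_kc_k .
\end{equation}
The identity is the index sum theorem \cite{DDM}. In particular $\kappa_i\le md$.

{\em Step 2: tangent vectors.} Choose a smooth manifold of maximal dimension in $\cS_d(r,c)$ on which, for each $j\le md$, the space of polynomial null vectors of degree at most $j$ has constant dimension. Let $P$ be a point of this manifold and $X\in\cP_d$ a tangent vector at $P$. Along a curve with tangent $X$, each $x_i$ continues smoothly as a null vector of degree at most $\kappa_i$. Differentiating gives $Xx_i=-P\dot x_i$ with $\deg\dot x_i\le\kappa_i$. From this and from $\tau X=X$ we obtain the inclusions of sheaves
\begin{equation}\label{tan1}
X\cK\subset P(\cO^m),\qquad X\tp\cK'\subset P\tp(\cO^m).
\end{equation}
Since the rank at $\zeta_k$ is constant on the manifold, we also have
\begin{equation}\label{tan2}
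u\tp X(\zeta_k)v=0\qquad\text{whenever}\quad u\tp P(\zeta_k)=0\ \text{ and }\ P(\zeta_k)v=0 .
\end{equation}

{\em Step 3: these conditions are independent.} Define sheaves
$$
\cF=\cO(d)^{m\times m}\supset\cF_0\supset\cF_1\supset\cF_2
$$
as follows. The sheaf $\cF_0$ consists of the local sections $X$ with $u\tp Xv=0$ for all $u\in\cK'$, $v\in\cK$. The sheaf $\cF_1$ is defined by \eqref{tan1}, and $\cF_2$ by \eqref{tan1} and \eqref{tan2}. In the frame \eqref{smith}, write
$$
X=E\begin{bmatrix}A&B\\ C&D\end{bmatrix}E',
$$
with $A$ of size $r\times r$. Then $\cF_0$ is given by $D=0$. For $\cF_1$ one requires in addition that the $i$-th row of $B$ and the $i$-th column of $C$ be divisible by $\xi^{e_i}$. For $\cF_2$ one requires further, at $\zeta_k$, that the $c_k\times c_k$ submatrix of $A$ indexed by the positive exponents vanish at $\xi=0$. Consequently:
\begin{itemize}
\item $\cF/\cF_0\cong\bigoplus_{i,j}\cO(d+\kappa_i+\kappa_j)$;
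\item $\cF_0/\cF_1$ is the direct sum of two torsion sheaves of length $(m-r)\delta$, one for each inclusion in \eqref{tan1};
\item $\cF_1/\cF_2$ is supported at the points $\zeta_k$, with length $c_k^2$ at $\zeta_k$.
\end{itemize}
The map $(U,V)\mapsto UP+PV$ sends the trivial bundle $\cO^{m\times m}\oplus\cO^{m\times m}$ into $\cF_2$. It is onto $\cF_0$ at every point where all $e_i$ vanish. Thus each $\cF_i$ contains a quotient of a trivial bundle with torsion cokernel, and therefore $H^1(\cF_i)=0$. Let $W\supset W_0\supset W_1\supset W_2$ be the spaces of global sections. It follows that their successive quotients are the full spaces of sections of the three sheaves listed above.

{\em Step 4: the symmetry.} The complex linear involution $\tau$ of $W$ preserves each $W_i$. We compute its trace.

On $W$ it permutes the monomial matrices, and its trace is $\varepsilon m$.

The map $X\mapsto R(z)=K(1/z)\tp X(z)K(z)$ identifies $W/W_0$ with the Laurent polynomial matrices whose $(i,j)$ entry has exponents in $[-\kappa_i,d+\kappa_j]$. There $\tau$ acts by $R\mapsto z^dR(1/z)\tp$. The dimension is $(m-r)^2(d+1)+2(m-r)\kappa$ and the trace is $\varepsilon(m-r)$.

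On $W_0/W_1$, of dimension $2(m-r)\delta$, the involution exchanges the two summands. Its trace is zero.

Finally, $W_1/W_2$ is the direct sum over $k$ of the spaces of bilinear forms on
$$
\big(\ker P(\zeta_k)\tp/\cK'(\zeta_k)\big)\times\big(\ker P(\zeta_k)/\cK(\zeta_k)\big),
$$
and $\tau$ exchanges the summands $k$ and $-k$. If $\nu_k=1$, then $\zeta_k^d=1$ by the assumption on $d$. The two factors then coincide, and $\tau$ acts by transposition. So the dimension is $\sum_kc_k^2$ and the trace is $\sum_k\nu_kc_k$.

The complexified tangent space lies in the subspace of $W_2$ fixed by $\tau$, whose complex dimension is $(\dim_\C W_2+\tr\tau|_{W_2})/2$. Hence
\begin{align*}
2\dim\cS_d(r,c)&\le r(2m-r)(d+1)+\varepsilon r-(m-r)(2\kappa+2\delta)-\sum_kc_k(c_k+\nu_k)\\
&=r\big(m(d+2)-r+\varepsilon\big)-(m-r)\delta-\sum_kc_k(c_k+\nu_k),
\end{align*}
where we used the identity in \eqref{indexsum}. The inequality in \eqref{indexsum} now gives \eqref{dimbound}.
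\end{IEEEproof}

\section{Feasibility with probability one}\label{sec:as}

In this section, and until the proof of Theorem \ref{thm:main}, we assume
\begin{equation}\label{standing}
N\ge2n+2,\qquad 1\le T<m,\qquad a\le0 .
\end{equation}
In particular $N\ge4$. Let $\cG$ be the set of families $Y=(Y_k)$ of $T$-dimensional subspaces of $\C^m$ with $Y_{-k}=\overline{Y_k}$. It is a product of $(N-\nu)/2$ complex and $\nu$ real Grassmannians, and so a compact manifold of dimension $NTs$. For $Y\in\cG$ put
$$
\cH_Y=\{H\in\cH\mid H_kY_k=0\text{ for all }k\}.
$$
We have $2\dim\cH=Nm^2+\nu m$, $\ 2\dim\cH_Y=Ns^2+\nu s$ and $2\dim\cL=(2n+1)m^2+m$. Thus $\chi=\dim\cL+\dim\cH_Y-\dim\cH$, and
\begin{equation}\label{excess}
\dim(\cL\cap\cH_Y)=\chi+\dim(\cL^\perp\cap\cH_Y^\perp).
\end{equation}
Obstructions lie in $\cL\cap\cH_Y$. When $\chi\le0$ we can exclude them without using positivity.

\begin{theorem}\label{thm:generic}
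{\em Assume \eqref{standing} and $\chi\le0$. Then the set of $Y\in\cG$ with $\cL\cap\cH_Y\ne\{0\}$ has dimension smaller than $\dim\cG$.}
\end{theorem}
\begin{IEEEproof}
Let $\cZ$ be the set of pairs $(Y,Q)$ with $0\neq Q\in\cL\cap\cH_Y$. The nonempty fibres of $\cZ\to\cG$ have dimension at least one, so it is enough to show that $\dim\cZ\le\dim\cG$.

Let $\cZ(r,c)$ be the part of $\cZ$ where $Q$ corresponds, under \eqref{iso}, to an element of $\cS_{2n}(r,c)$. For a fixed $Q$, the families with $Y_k\subset\ker Q_k$ form a set which is empty or has codimension $T\sum_k(r-c_k)$ in $\cG$. Theorem \ref{thm:dim} with $d=2n$ then gives
$$
2\big(\dim\cZ(r,c)-\dim\cG\big)\le F:=r(2a+1-r)+\sum_kc_k(r-b-\nu_k-c_k).
$$
Since dimensions are integers, it suffices to prove $F\le1/2$.

The inequality $c(x-c)\le x^2/4$ yields
$$
F\le f(r):=r(2a+1-r)+\frac{N-\nu}4(r-b)^2+\frac\nu4(r-b-1)^2 .
$$
The function $f$ is convex because $N\ge4$, and $f(m)=2\chi+\nu/4\le1/2$ by \eqref{chi}. Put $\beta=|b|<m$. We claim that $f(\beta)\le1/2$, and that $F\le0$ for $r\le\beta$. By convexity on $[\beta,m]$, this will finish the proof.

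Suppose $b\ge0$. For $r\le b$ every term of the sum in $F$ is nonpositive, so $F\le r(1-r)\le0$. Moreover $f(b)=b(2a+1-b)+\nu/4\le1/2$.

Suppose $b<0$. Then $2a+N\beta=m(2n+2-N)\le0$. For $c_k\le r\le\beta$ we have $c_k(r+\beta-c_k)\le r\beta$, so $F\le r(2a+N\beta+1-r)\le0$. Moreover
$$
f(\beta)=\beta(2a+N\beta+1-\beta)-\nu\beta+\nu/4\le0 .
$$
\end{IEEEproof}

\section{The intermediate range}\label{sec:inter}

We now show that both outcomes occur when \eqref{standing} holds and $\chi\ge1$. Both constructions use the following observation. Given an involution $\iota$ of $\{1,\dots,m\}$, there is an orthonormal basis $w_1,\dots,w_m$ of $\C^m$ with $\overline{w_i}=w_{\iota(i)}$. If $S_1,\dots,S_m\subset\Z_N$ satisfy $S_{\iota(i)}=-S_i$, then the subspaces
\begin{equation}\label{Vk}
V_k={\rm span}\{w_i\mid k\in S_i\}
\end{equation}
satisfy $V_{-k}=\overline{V_k}$. The choice of the sets $S_i$ is guided by Gale's description of the faces of cyclic polytopes \cite{Gale}: isolated zeros are costly for a polynomial that is nonnegative on the grid, while adjacent ones are cheap.

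\subsection*{An open set of feasible data}

\begin{proposition}\label{prop:weak}
{\em Under \eqref{standing}, the families $Y\in\cG$ without an obstruction form a nonempty open set.}
\end{proposition}
\begin{IEEEproof}
The pairs $(Y,Q)$, with $Q$ an obstruction for $Y$ of trace one, form a compact set. Hence the set in question is open, and we need only find one point in it.

Put $M=m(n+1)$. We first choose integers $\mu_k=\mu_{-k}$, $k\in\Z_N$, with
$$
0\le\mu_k\le T_w,\qquad \mu_k+\mu_{k+1}\le m,\qquad \sum_k\mu_k=M .
$$
Since $N\ge2n+2$, we have $2T_w\le m+1$. If $2T_w\le m$, the middle condition is automatic. The others can be met because $M\le NT_w$, and the value $\mu_0$ can be used to adjust the parity of the sum. If $2T_w=m+1$, then $j:=M-N(T_w-1)$ lies between $1$ and $n+1$. The set $\{-(j-1),-(j-3),\dots,j-1\}$ is symmetric and consists of $j$ pairwise nonadjacent points of $\Z_N$. Take $\mu_k=T_w$ on this set and $\mu_k=T_w-1$ elsewhere.

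Extend $\mu$ periodically to $\Z$. List the integers in nondecreasing order, with $k$ repeated $\mu_k$ times, as a sequence $(k_l)_{l\in\Z}$ with $k_0<0\le k_1$. Then
$$
k_{l+M}=k_l+N,\qquad k_{\mu_0+1-l}=-k_l,\qquad k_{l+m}\ge k_l+2 .
$$
Let $S_i=\{k_l\bmod N\mid l\equiv i\bmod m\}$. Each $S_i$ consists of $n+1$ pairwise nonadjacent points, and each $k$ belongs to $\mu_k\le T$ of these sets. Also $S_{\iota(i)}=-S_i$ for $\iota(i)\equiv\mu_0+1-i\bmod m$. Choose $Y\in\cG$ with $Y_k\supset V_k$, where $V_k$ is given by \eqref{Vk}.

Let $Q\in\cL\cap\cH_Y$ be positive semidefinite. For each $i$ there is a real trigonometric polynomial $q$ of degree at most $n$ with $q(\theta_k)=w_i^*Q_kw_i$. It is nonnegative on the grid and vanishes at $\theta_k$ for $k\in S_i$. So it has a local minimum in each of the $n+1$ disjoint arcs $(\theta_{k-1},\theta_{k+1})$, $k\in S_i$. If $q$ were not constant, these minima would be separated by local maxima, and $q'$ would have at least $2n+2$ zeros in a period. This is impossible, so $q=0$. It follows that $\tr Q_k=0$ for all $k$, and $Q=0$.
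\end{IEEEproof}

\subsection*{An open set of infeasible data}

When $\chi\ge1$, the space $\cL\cap\cH_Y$ is nonzero for every $Y$ by \eqref{excess}, but its nonzero elements may all be indefinite. The following result says that this does not happen for almost every $Y$.

\begin{theorem}\label{thm:infeas}
{\em Assume \eqref{standing} and $\chi\ge1$. Then there is a nonempty open subset of $\cG$ every point of which has an obstruction.}
\end{theorem}

We prepare the proof with two lemmas. The first shows that $\cL$ and $\cH_Y$ are rarely non-transversal. The second provides a large family of obstructions.

\begin{lemma}\label{lem:dual}
{\em Assume \eqref{standing} and $\chi\ge1$. Then the set $\cZ'$ of pairs $(Y,H)$ with $Y\in\cG$ and $0\ne H\in\cL^\perp\cap\cH_Y^\perp$ has dimension smaller than $\dim\cG$. Moreover, $NT<2nm$.}
\end{lemma}
\begin{IEEEproof}
Let $U_k=Y_k^\perp$, a subspace of dimension $s$. The condition $H\in\cH_Y^\perp$ says that each $U_k$ is totally isotropic for the Hermitian form $H_k$. Suppose that $H$ corresponds, under \eqref{iso}, to an element of $\cS_{N-2n-2}(r,c)$. Let $u_k$ be the dimension of the image of $U_k$ in $\C^m/\ker H_k$, and let $v_k=\rank H_k-u_k$. Then $c_k=r-u_k-v_k$, and
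\begin{equation}\label{uv}
0\le u_k\le v_k\le T,\qquad u_k\le s,\qquad u_k+v_k\le r .
\end{equation}
Here $u_k\le v_k$ holds because the image is isotropic for a nondegenerate form. The bound $v_k\le T$ is the inequality $\dim(U_k\cap\ker H_k)\le\dim\ker H_k$.

Fix $H_k$ and $u_k$, and count the possible $U_k$. The ground field is $\C$ if $\nu_k=0$ and $\R$ if $\nu_k=1$. The subspaces whose image has dimension $u_k$ form a set of codimension $(s-u_k)v_k$ over that field, which is fibred over the Grassmannian of possible images. Isotropy of the image imposes $u_k^2$ independent real conditions in the complex case, and $u_k(u_k+1)/2$ in the real case. Thus, for fixed $H$ and $(u_k)$, the admissible $Y$ form a set which is empty or has codimension
$$
\frac12\sum_k\big[2(s-u_k)v_k+u_k^2+\nu_ku_k\big]
$$
in $\cG$. We combine this with Theorem \ref{thm:dim} for $d=N-2n-2$ and $\varepsilon=\nu-1$. After expanding, the part of $\cZ'$ with given $r,u_k,v_k$ is found to have dimension at most $\dim\cG+G/2$, where
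\begin{align*}
G&=-r(2nm+r+1)+\sum_k\varphi_k(u_k,v_k),\\
\varphi_k(u,v)&=u(r+m-2u)+v(r-b+\nu_k-v).
\end{align*}
We must prove that $G<0$. Put $p=\min\{s,T\}$, so that $2\le2p\le m$. In each of the three cases below we expand $\varphi_k$ about a point. By \eqref{uv}, the terms following the constant one are nonpositive at $(u_k,v_k)$.

{\em Case 1: $r\ge2p$ and $T\le s$.} We have
\begin{align*}
\varphi_k(u,v)={}&T(2r-T+\nu_k)+(r+m-4T)(u-v)+(2r-4T+\nu_k)(v-T)\\
&-2(u-T)^2-(v-T)^2 .
\end{align*}
Hence $G\le h(r):=-r(2nm+r+1)+NT(2r-T)+\nu T$. Now $h(m)=-2\chi$, and for integers $r\le m$
$$
h(m)-h(r)=(m-r)(m-r-1-2a)\ge0 .
$$

{\em Case 2: $r\ge2p$ and $s<T$.} With the integer $w=v-r+s$ we have
\begin{align*}
\varphi_k(u,v)={}&\big[rm-s^2+\nu_k(r-s)\big]+(m-r)(u+v-r)+(2r-4s)(u-s)\\
&-2(u-s)^2-w(w-\nu_k).
\end{align*}
Hence $G\le h(r):=-r(2nm+r+1)+N(rm-s^2)+\nu(r-s)$. Again $h(m)=-2\chi$, and
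$$
h(m)-h(r)=(m-r)\big((N-2n-1)m-r+\nu-1\big)\ge0 .
$$

In both cases, therefore, $G\le h(r)\le-2\chi<0$ for $2p\le r\le m$.

{\em Case 3: $r<2p$.} We have
\begin{align*}
\varphi_k(u,v)={}&r\Big(T+\frac r4+\frac{\nu_k}2\Big)+\frac{2T-r+\nu_k}2\,(u+v-r)+\frac{2s-r-\nu_k}2\,(u-v)\\
&-2\Big(u-\frac r2\Big)^2-\Big(v-\frac r2\Big)^2 .
\end{align*}
Hence $G\le r\,g(r)$, where
$$
g(r)=NT-2nm-1+\frac\nu2+\frac{N-4}4\,r
$$
is nondecreasing. Substitution shows that $2p\,g(2p)=h(2p)$, with $h$ taken from Case 1 if $T\le s$ and from Case 2 otherwise. Thus $g(2p)<0$, and $G<0$ in this case as well.

Finally, $g(2p)<0$ gives $NT-2nm<1-\nu/2-(N-4)p/2$. The right-hand side is nonpositive, since either $\nu=2$ and $N\ge4$, or $\nu=1$ and $N\ge5$.
\end{IEEEproof}

\begin{lemma}\label{lem:psd}
{\em Assume \eqref{standing} and $NT<2nm$. Then the set of positive semidefinite $Q\in\cL$ with $\dim\ker Q_k=T$ for all $k$ contains a nonempty manifold of dimension $\dim\cG+\chi$.}
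\end{lemma}
\begin{IEEEproof}
We cover the integers of $[-(nm-1),nm-1]$ by $m$ intervals of at most $2n$ integers each. For $m$ even, take $[2nl,\,2nl+2n-1]$, $0\le l<m/2$, and their negatives. For $m$ odd, take $[-(n-1),n-1]$, together with $[n+2nl,\,3n+2nl-1]$, $0\le l<(m-1)/2$, and their negatives. Let $S_1,\dots,S_m$ be the reductions of these intervals modulo $N$, and let $\iota$ be the involution induced by negation. Since $2nm-1\ge NT$ and $2n<N$, every $k\in\Z_N$ lies in at least $T$ of the sets $S_i$.

On the grid, the function $\cos(\pi/N)-\cos(\theta-\theta_k-\pi/N)$ is nonnegative and vanishes exactly at $\theta_k$ and $\theta_{k+1}$. The function $1-\cos(\theta-\theta_k)$ is nonnegative and vanishes exactly at $\theta_k$. A product of $n$ such factors gives a trigonometric polynomial $q_i$ of degree at most $n$ which is nonnegative on the grid and vanishes there exactly on $S_i$. Replacing $q_i(\theta)$ by $q_i(\theta)+q_{\iota(i)}(-\theta)$, we may assume $q_{\iota(i)}(\theta)=q_i(-\theta)$. Then
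$$
Q^0_k=\sum_{i=1}^mq_i(\theta_k)\,w_iw_i^*
$$
defines a positive semidefinite element of $\cL$. The kernel of $Q^0_k$ is the space $V_k$ of \eqref{Vk}, and $\dim V_k\ge T$.

Let $\cH'$ be the space of $H\in\cH$ such that the range of $H_k$ lies in $V_k$ for all $k$. We claim that the orthogonal projection $\cL\to\cH'$ is onto. Indeed, let $H\in\cH'\cap\cL^\perp$. The sequence $k\mapsto w_i^*H_kw_j$ is supported in $S_i\cap S_j$, which has at most $2n$ points. It also satisfies $\sum_k\zeta_k^l\,w_i^*H_kw_j=0$ for $|l|\le n$. By the Vandermonde determinant it is zero, and so $H=0$.

For $Q\in\cL$ near $Q^0$, the compression of $Q_k$ to $V_k^\perp$ is positive definite. Let $\Phi(Q)_k$ be its Schur complement in $Q_k$, an operator on $V_k$. Then $\Phi(Q^0)=0$, and the derivative of $\Phi$ at $Q^0$ is the projection $\cL\to\cH'$. Thus $\Phi$ is a submersion near $Q^0$. Moreover, $Q_k$ is positive semidefinite with a $T$-dimensional kernel if and only if the operator $\Phi(Q)_k$ on $V_k$ is.

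The elements of $\cH'$ with this property for all $k$ form a nonempty submanifold of codimension $(NT^2+\nu T)/2$. This submanifold is invariant under positive scaling, so it meets every neighbourhood of $0$. Its inverse image under $\Phi$ is therefore a nonempty manifold of dimension
$$
\dim\cL-\frac{NT^2+\nu T}2=NTs+\chi .
$$
\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{thm:infeas}.}
Let $\mathcal D_j$ be the set of $Y\in\cG$ with $\dim(\cL^\perp\cap\cH_Y^\perp)=j$. By Lemma \ref{lem:dual}, every nonempty $\mathcal D_j$ with $j\ge1$ satisfies $\dim\mathcal D_j+j<\dim\cG$. In view of \eqref{excess}, the pairs $(Y,Q)$ with $Y\notin\mathcal D_0$ and $Q\in\cL\cap\cH_Y$ form a set of dimension smaller than $\dim\cG+\chi$.

Lemma \ref{lem:dual} also gives $NT<2nm$, so Lemma \ref{lem:psd} applies. Comparing dimensions, we find a positive semidefinite $Q\in\cL$ whose family of kernels $Y=(\ker Q_k)$ belongs to $\mathcal D_0$.

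The set $\mathcal D_0$ is open, and over it the spaces $\cL\cap\cH_{Y'}$ form a vector bundle of rank $\chi$. Hence for every $Y'$ near $Y$ there is $Q'\in\cL\cap\cH_{Y'}$ near $Q$. Each $Q'_k$ has at least $s\geq1$ positive eigenvalues, by continuity, and vanishes on the $T$-dimensional space $Y'_k$. So $Q'$ is nonzero and positive semidefinite, and it is an obstruction for $Y'$. \hfill$\Box$\vskip2ex

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Let $T<T_w$. If $N\ge2n+2$, then $NT<m(n+1)$ and $\Th_n$ is singular, so there is no positive definite extension. If $N=2n+1$, the only candidate is $\Sh$, whose Fourier blocks have rank at most $T<m$. This proves 1).

The map from the data to $(X_k)$ is a linear isomorphism onto the space of families with $X_{-k}=\overline{X_k}$. Outside a proper algebraic set, every $X_k$ has rank $\min\{m,T\}$. If $T\ge m$, then $\Sh>0$ for such data, and (MEP) is feasible.

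There remains the case $T_w\le T<m$, in which \eqref{standing} holds. On the open set where all $X_k$ have rank $T$, the map from the data to $Y\in\cG$ is a semialgebraic surjective submersion. Inverse images of nonempty open sets are thus nonempty and open, and inverse images of lower-dimensional semialgebraic sets are lower-dimensional. If $T\ge T_s$, then $\chi\le0$, and 2) follows from Theorem \ref{thm:generic} and Proposition \ref{prop:crit}. If $T<T_s$, then $\chi\ge1$, and 3) follows from Proposition \ref{prop:weak}, Theorem \ref{thm:infeas} and Proposition \ref{prop:crit}. \hfill$\Box$

\section{Relation to covariance selection thresholds}\label{sec:rec}

In the terminology of \cite{GS,HKS}, Theorem \ref{thm:main} says that $T_s$ is the maximum likelihood threshold of the reciprocal model and that $T_w$ is its weak threshold. The general theory bounds the former by the {\em generic completion rank} \cite{Uhler,BS,HKS}. In our setting this is the least $T$ for which the sample covariances $(\hat\Sigma_0,\dots,\hat\Sigma_n)$ range over a set with nonempty interior. That bound can be strict, for instance for the bipartite graph $K_{5,5}$ \cite{BS} and for a coloured four-cycle \cite{HKS}. For reciprocal models it is always attained.

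\begin{corollary}
{\em For all $m,n\ge1$ and $N>2n$, the generic completion rank equals $T_s$.}
\end{corollary}
\begin{IEEEproof}
Consider the map which sends the data to the orthogonal projection of $\Sh$ onto $\cL$. The orthogonal complement of the range of its differential is $\{Q\in\cL\mid Q_kX_k=0\text{ for all }k\}$. For $T\ge T_s$ this space is zero for generic data, trivially if $T\ge m$ and by Theorem \ref{thm:generic} otherwise. The image then has nonempty interior.

If $T<T_q$, the space has dimension at least $\chi\ge1$ at every point, and the image has measure zero by Sard's theorem. This includes the case $N=2n+1$, $T<m$, where $T_q=m$. If $N\ge2n+2$ and $T<T_w$, the image lies in the hypersurface $\det\Th_n=0$.
\end{IEEEproof}

Counting parameters shows only that the generic completion rank is at least $T_q$, and by itself it gives no bound on the likelihood threshold. Theorem \ref{thm:generic} shows that the count fails only when $\Th_n$ is forced to be singular. Theorem \ref{thm:infeas} shows that a shortage of parameters always produces positive semidefinite obstructions on an open set.

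It should be stressed that our results concern sample covariances formed with the same period $N$ as the extension. For an arbitrary prescribed Toeplitz matrix no bound on $N$ independent of the data can exist, as the scalar case with $n=1$ and $N$ odd already shows \cite[Proposition 3.1]{CFPP13}.

\section{Conclusions}

For sample covariances of a zero-mean periodic process, we have determined exactly when the maximum entropy solution of the block-circulant band extension problem, and with it the maximum likelihood estimate of a reciprocal model, exists almost surely and when it exists at all. If the period exceeds $(n+1)^2$, positivity of the sample Toeplitz matrix is almost surely the only requirement, whatever the dimension of the process. For shorter periods the quadratic condition \eqref{quad} enters as well. Between the two thresholds we have shown that both outcomes occur on open sets of data, but we have not computed their probabilities.

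\end{document}
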